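# Global Optimality in Gradient-based Learning of High-Dimensional Nonlinear and Non-Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based methods learn a directed acyclic graph (DAG) by minimizing a score plus a growing multiple of a non-convex acyclicity penalty. For the standard penalties, the only published global convergence guarantee we know of concerns a linear model on two nodes, at the population level, with a tailored penalty schedule. We prove global convergence for any number of nodes $d$ and every schedule, for convex scores that satisfy an explicit dominance condition. The condition holds in weakly coupled additive noise models of bounded degree with nonlinear mechanisms or non-Gaussian noise, given $O(\log d)$ standardized samples. In these models the method finds the global minimizer of the empirical problem, and recovers the true graph in a number of steps independent of $d$. It does so even though the landscape can have exponentially many spurious local minima.

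## 1 Introduction

Many guarantees for first-order methods on non-convex problems rest on a *benign* landscape, in which every local minimum is global (e.g. Ge et al., 2017). Learning a DAG by continuous optimization does not fit this pattern. Following Zheng et al. (2018), one considers

$$\min_\theta\ \Phi(\theta)\quad\text{subject to}\quad h(\theta)=0,\tag{1}$$

where $\Phi$ is a score and $h\ge 0$ is a smooth function that vanishes exactly when the graph of $\theta$ is acyclic. In practice, one runs a local method on

$$g_\rho(\theta)=\Phi(\theta)+\rho\,h(\theta)\tag{2}$$

for a sequence $\rho_k\to\infty$, starting each stage where the previous one ended. NOTEARS (Zheng et al., 2018, 2020) and DAGMA (Bello et al., 2022) are variants of this homotopy.

Deng et al. (2023a) showed that (2) has a spurious local minimum already for a linear model on two nodes with equal noise variances. They also showed that a suitable schedule avoids it. On larger graphs the evidence is mixed. The method can fail on a linear chain of three nodes (Deng et al., 2023b), and much of its success on linear benchmarks disappears when the data are standardized (Reisach et al., 2021). Three questions remain:

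- (i) *Does the homotopy solve (1) on large graphs, in the nonlinear and non-Gaussian models where causal direction does not depend on the units of measurement?*
- (ii) *How carefully must the sequence $\rho_k$ be chosen?*
- (iii) *How many samples and gradient steps are needed?*

We answer all three for weakly coupled models of bounded degree, under a bound on the coupling that does not depend on $d$. The homotopy reaches the global minimum, and every schedule works. The sample size is logarithmic in $d$, and the number of steps does not depend on $d$.

The proof rests on one property of $h$. Its gradient shrinks edges, and raising $\rho$ makes this shrinkage arbitrarily strong. However, the shrinkage applied to a true edge is always matched by shrinkage of the false edges that close cycles with it. Merging those false edges into one coordinate gives, for each true edge, a bivariate inequality in which $\rho$ does not appear.

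**Remark 1.** Under our conditions, a specialized procedure could also find the graph, by fitting each pair in both directions and comparing the fits (cf. Hyvärinen and Smith, 2013). As in Deng et al. (2023a), the object of study is the general-purpose method. Our results do not cover neural network parametrizations, quasi-Newton or Adam updates, or strongly coupled models in general.

### 1.1 Our Contributions

1. We give a deterministic condition under which the homotopy converges to the unique global minimizer of (1), in any dimension, for the standard penalties and for every schedule (Theorem 1).
2. We show that a single stage reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ steps (Theorem 2). The bivariate bound of Deng et al. (2023a) is $O(\varepsilon^{-6})$.
3. We verify the condition for additive noise models from standardized samples, with a sample size of optimal order (Theorem 3). For ridge-regularized least squares we give a distribution-free version that allows strong dependence (Corollary 1).
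4. We show that these problems are not benign: every acyclic orientation of the true skeleton can be a local minimum (Proposition 1).

### 1.2 Related Work

**Optimization guarantees.** Wei et al. (2020) studied local optimality for penalties given by traces of powers, and interpreted their gradients through walks. Ng et al. (2022) studied convergence to a feasible point. The closest work is Deng et al. (2023a), from which we take the strategy of trapping the iterates in an explicit basin. Rey et al. (2026) treat any $d$, for linear models with non-negative weights and equal noise variances, using a different penalty. They describe the population landscape and prove local convergence.

**Statistical guarantees.** Nonlinear and non-Gaussian additive noise models are generically identifiable (Shimizu et al., 2006; Hoyer et al., 2009; Peters et al., 2014). Deng et al. (2026) give finite-sample guarantees for the global minimizers of (1) in generalized linear models. Our guarantee is for the output of the algorithm. Our weak coupling assumption plays the role that incoherence plays for undirected graphs (Ravikumar et al., 2010).

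**Conservation laws.** Gradient flow conserves differences of squared norms in homogeneous networks (Du et al., 2018). Wu et al. (2026) use the same invariants for acyclicity penalties restricted to one cycle. Lemma 3 is a version of this idea for arbitrary graphs.

## 2 Preliminaries

**Parameters.** A *pair* $b=(k,l)$ is an ordered pair of distinct nodes in $\{1,\dots,d\}$, and $\bar b=(l,k)$ is its reversal. Each pair carries a block $\theta_b\in\mathbb R^q$, which describes the effect of $X_k$ on $X_l$. The support of $\theta$ is $\{b:\theta_b\ne0\}$. We write $\|\cdot\|$ for the Euclidean norm, $y_b=\|\theta_b\|$ and $\|\theta\|_\infty=\max_b y_b$.

**The score.** We take
$$\Phi(\theta)=f(\theta)+\lambda\sum_b\|\theta_b\|,$$
where $f$ is convex and $C^2$, and $\lambda\ge0$. We call $T(\theta)=\theta-\nabla f(\theta)$ the *field*. If the Hessian of $f$ is close to the identity, then $T_b$ is roughly the value that block $b$ would take without any penalty.

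The shrinkage map $\mathrm{sh}_t(z)=(1-t/\|z\|)_+z$ is 1-Lipschitz and satisfies
$$\|\mathrm{sh}_t(z)\|\le(\|z\|-t)_+,\qquad \|\mathrm{sh}_t(z)-z\|\le t.\tag{3}$$

**The non-convex function $h$.** As in the basis expansion method of Zheng et al. (2020), let $A_{kl}=\|\theta_{kl}\|^2$ and $A_{kk}=0$. We allow any penalty
$$h(\theta)=\sum_{L\ge1}\frac{c_L}{2(L+1)}\operatorname{Tr}A^{L+1},\qquad c_1=1,\quad c_L\ge0,\quad c_L>0\text{ for }L<d.$$
Up to positive factors, this family includes:

- $\operatorname{Tr}e^A-d$ (Zheng et al., 2018);
- $\operatorname{Tr}(I+A/d)^d-d$ (Yu et al., 2019);
- $-\log\det(I-A)$ (Bello et al., 2022).

All three have $c_L\le1$.

A *return walk* of $(k,l)$ is a walk from $l$ to $k$. For a walk $w$, let $|w|$ be its number of steps and $A(w)$ the product of the entries of $A$ along it. Differentiating gives
$$\nabla_bh=\sigma_b\,\theta_b,\qquad \sigma_b=\sum_{w\text{ return walk of }b}c_{|w|}A(w)\ \ge\ y_{\bar b}^2.\tag{4}$$
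We write $\pi_b=\rho\,\sigma_b$.

**The additive noise model.** Let $G$ be a DAG with edge set $E\neq\emptyset$, and let
$$X_j=F_j(X_{\mathrm{pa}(j)})+N_j,$$
where the $N_j$ are independent with densities $e^{-\ell_j}$. Proceeding in topological order, choose the unit and origin of each variable so that
$$\mathbb EN_j=0,\qquad \mathbb E\,\ell_j'(N_j)^2=1,\qquad \mathbb EF_j(N_{\mathrm{pa}(j)})=0.$$
We assume the following.

- Each node has at most $\Delta$ neighbors. Each $F_j$ is $\beta$-Lipschitz in each argument, and need not be additive.
- Each $\ell_j$ is convex with $|\ell_j''|,|\ell_j'''|\le K$, and $N_j$ has sub-Gaussian norm $\|N_j\|_{\psi_2}\le K$.
- The learner uses features $\phi_i:\mathbb R\to\mathbb R^q$ with $\|\phi_i'\|,\|\phi_i''\|\le K$, such that $\phi_i(N_i)$ has mean zero and identity covariance.

The learner knows the noise shapes $\ell_j$, but not the units or origins. Given $n$ independent samples, it standardizes each variable to a variable $Z_j$ with sample mean $0$ and sample variance $\operatorname{Var}N_j$, a constant determined by $\ell_j$. With $\mathbb E_n$ denoting the sample mean, it uses the negative log-likelihood
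$$f(\theta)=\sum_j\mathbb E_n\,\ell_j\Big(Z_j-\sum_{i\ne j}\langle\theta_{ij},\phi_i(Z_i)\rangle\Big).\tag{5}$$
For Gaussian noise, this is least squares on standardized data.

## 3 The Homotopy and Its Convergence under Every Schedule

A proximal gradient step on $g_\rho$ with step size $\eta$ is
$$\theta_b^+=\mathrm{sh}_{\eta\lambda}\big((1-\eta-\eta\pi_b)\,\theta_b+\eta\,T_b(\theta)\big).\tag{6}$$
For $\lambda=0$ this is gradient descent.

> **Algorithm 1** (Homotopy). *Input:* positive sequences $\rho_k,\eta_k,\varepsilon_k$.
>
> 1. Let $\theta^{(0)}=0$. Alternatively, let $\theta^{(0)}$ be the minimizer of the convex function $\Phi$, computed from any initialization.
> 2. For $k=1,2,\dots$, iterate (6) from $\theta^{(k-1)}$ with $(\rho_k,\eta_k)$ until $\|\theta^+-\theta\|\le\eta_k\varepsilon_k$. Set $\theta^{(k)}=\theta^+$.

Our condition says that each edge of a DAG $G$ is stronger than the false edges that compete with it. Write $E$ for the edge set of $G$. We call $b$ *reversed* if $\bar b\in E$, and *non-adjacent* if $b,\bar b\notin E$.

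**Assumption 1 (Dominance).** There are a DAG $G$ with $E\ne\emptyset$, caps $u_b\ge0$, and numbers $m>0$, $0\le\kappa<1$ and $r\ge\max_k\sum_lu_{kl}$ with the following properties. The series for $h$ converges near the box $\mathcal U=\{\theta:y_b\le u_b\text{ for all }b\}$, and:

- **(A1)** For all $\theta,\theta'\in\mathcal U$ and all pairs $b$,
$$\|T_b(\theta)\|<u_b+\lambda,\qquad\|T_b(\theta)-T_b(\theta')\|\le\kappa\|\theta-\theta'\|_\infty.$$
- **(A2)** Each $e\in E$ has a unit vector $v_e$, a number $\alpha_e$, and a set $B_e$ of *rival* pairs, with $\bar e\in B_e$ and $B_e\cap E=\emptyset$, such that
$$\langle v_e,T_e\rangle\ge\alpha_e+\lambda\ \text{ on }\mathcal U,\qquad \alpha_e\ge U_e+m,\quad\text{where } U_e=\Big(\sum_{b\in B_e}u_b^2\Big)^{1/2}.$$
- **(A3)** For each $e=(i,j)\in E$, one of the following holds:
  - (a) $B_e$ meets every path from $j$ to $i$ whose pairs all have positive caps;
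  - (b) $B_e$ contains all non-adjacent pairs, and $\sum_{L\ge2}c_Lr^{2L}\le m^2$.
- **(A4)** Let $\theta^E$ minimize $\Phi$ among points supported in $E$. If $b\notin E$ and $E\cup\{b\}$ is acyclic, then $\|\nabla_bf(\theta^E)\|\le\lambda$.

Note that $m\le\alpha_e\le u_e\le r$. We call the caps *sparse* if $u_b=0$ for every non-adjacent $b$. In that case (A4) follows from (A1) and Lemma 1 below, and under (b) each edge needs to be compared only with its own reversal.

Case (a) places no bound on the size of the edges. For example, it covers the model of Deng et al. (2023a) for every edge weight $a\ne0$, once the backward coefficient is rescaled by $\sqrt{1+a^2}$. The comparison in (A2) is tight for $d=2$ and constant $T$, since the weaker of the two directions is then not the global minimizer.

Let $P=\max_{\theta\in\mathcal U}\max_b\sigma_b$. We use step sizes that satisfy
$$\eta\,(1+\rho P)\le m/r.\tag{7}$$

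**Theorem 1.** *Under Assumption 1, problem (1) has a unique global minimizer $\hat\theta$, and its support is $E$. Let $\rho_k\to\infty$ and $\varepsilon_k\to0$ be arbitrary. Suppose that $(\rho_k,\eta_k)$ satisfies (7), and that $\nabla(f+\rho_kh)$ is $\eta_k^{-1}$-Lipschitz on $\mathcal U$. Then every stage of Algorithm 1 terminates, and*
$$\lim_{k\to\infty}\theta^{(k)}=\hat\theta.$$
*If $\lambda=0$, the same holds when each stage returns a limit point of the gradient flow of $g_{\rho_k}$.*

Since the schedule is arbitrary, one can go to the final value of $\rho$ at once.

**Theorem 2.** *Suppose Assumption 1 holds with sparse caps, and let $0<\varepsilon\le r$. Iterate (6) from $\theta=0$ with*
$$\rho=\frac{612\,rP}{(1-\kappa)m^4\varepsilon},\qquad \eta=\frac{m}{r(1+\rho P)}.$$
*Then $\|\theta-\hat\theta\|_\infty\le\varepsilon$ at every step after the first*
$$O\Big(\frac{r^2P^2}{(1-\kappa)^2m^5\,\varepsilon}\log(\rho m^2)\Big).$$

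We now turn to the additive noise model. For $(i,j)\in E$, let $F_{ij}(x)=\mathbb E[F_j(N_{\mathrm{pa}(j)})\mid N_i=x]$ be the main effect of $i$ on $j$. Define the *asymmetry*
$$\gamma=\min_{(i,j)\in E}\Big\{\big\|\mathbb E[F_{ij}(N_i)\phi_i(N_i)]\big\|-\big|\mathbb E[F_{ij}(N_i)\ell_i'(N_i)]\big|\Big\}.$$

Suppose $F_{ij}$ lies in the span of the features. Then the first term is its $L^2$ norm, so by Cauchy–Schwarz the difference is positive **unless $F_{ij}$ is a multiple of $\ell_i'$**. For Gaussian noise, the only exceptions are linear main effects. For a nonzero linear effect, the only exception is Gaussian noise in the cause. Thus both classical sources of identifiability give $\gamma>0$.

**Theorem 3.** *Consider the additive noise model and a penalty with all $c_L\le1$. There is a constant $C$, depending only on $\Delta,K,q$, such that the following hold.*

1. *Let $\delta\in(0,1)$, and suppose that*
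$$C\Big(\beta^2+\sqrt{\tfrac{\log(d/\delta)}{n}}\Big)\le\lambda\le\frac\gamma4.$$
*With probability at least $1-\delta$, the score (5) satisfies Assumption 1 for the true DAG, with sparse caps. Hence Algorithm 1, run as in Theorem 1, converges to the global minimizer of (1), whose support is the true DAG. Moreover, run the iteration of Theorem 2 with $\varepsilon=\gamma/6$. After a number of steps polynomial in $\beta/\gamma$ and independent of $d$ and $n$, we have $\{b:y_b>\gamma/4\}=E$.*
2. *Suppose $F_j(x)=\sum_i\langle\theta^*_{ij},\phi_i(x_i)\rangle$ and $\gamma\ge Cd\beta^2>0$. Use the population score, with $Z=X$ and $\lambda=0$. Then Assumption 1 holds and $\hat\theta=\theta^*$. In particular, gradient flow with warm starts converges to the true parameter for every sequence $\rho_k\to\infty$.*

For mechanisms of fixed shapes multiplied by $\beta$, the asymmetry is proportional to $\beta$. When it is positive, part 1 applies as soon as $\beta$ is below a constant that does not depend on $d$, and $n\gtrsim\beta^{-2}\log(d/\delta)$.

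This order of sample size is necessary for any method. With Gaussian noise, each of the $d(d-1)$ single-edge models has Kullback–Leibler divergence $O(\beta^2)$ from the empty model. Fano's inequality therefore requires $n\gtrsim\beta^{-2}\log d$.

The objective of Zheng et al. (2020) also contains a ridge term, and this term can take the place of weak coupling. Let $X$ have any distribution, possibly an empirical one, with variances at most $1$. Let each $\phi_i(X_i)$ be centered with identity covariance. For $\nu\ge0$, take
$$f(\theta)=\frac1{2(1+\nu)}\Big[\sum_j\mathbb E\Big(X_j-\sum_{i\ne j}\langle\theta_{ij},\phi_i(X_i)\rangle\Big)^2+\nu\|\theta\|^2\Big],\qquad\lambda=\frac{\lambda_0}{1+\nu}.$$
Put $R_{ij}=\|\mathbb E[X_j\phi_i(X_i)]\|$. Let $\bar R\le1$ bound every $R_{ij}$, and the operator norm of every $H_{ik}=\mathbb E[\phi_i(X_i)\phi_k(X_k)^\top]$ with $i\ne k$. The choice $\bar R=1$ is always valid.

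**Corollary 1.** *Let all $c_L\le1$, let $G$ be a nonempty DAG of degree at most $\Delta$, and let $0<\gamma_0\le\lambda_0$. Suppose that*
$$R_e\ge\max\{R_{\bar e},\lambda_0\}+\gamma_0\ \text{ for }e\in E,\qquad R_b\le\lambda_0-\gamma_0\ \text{ for non-adjacent }b.$$
*If $(1+\nu)\gamma_0\ge5\Delta^2\bar R^2$, then Assumption 1 holds for $G$ with sparse caps.*

With linear features and correlated $X_i,X_j$, we have $R_{ij}>R_{ji}$ exactly when $\operatorname{Var}X_j>\operatorname{Var}X_i$. In this regime, the corollary therefore proves that the linear method orients edges by marginal variance, as Reisach et al. (2021) observed. Theorem 3 shows that nonlinear features or a non-Gaussian likelihood remove this dependence on units.

## 4 A Detailed Analysis of the Stationary Points

Assumption 1 is in force in this section and the next. We start with the convex problems obtained by fixing the support.

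**Lemma 1.** *For every set $D$ of pairs, $\Phi$ has a unique minimizer $\theta^D$ among points supported in $D$. It lies in $\mathcal U$, and $\langle v_e,\theta^D_e\rangle\ge\alpha_e$ for $e\in D\cap E$.*

*Proof.* By convexity, the minimizers are the fixed points of the map that sends block $b$ to $\mathrm{sh}_\lambda(T_b(\theta))$ for $b\in D$, and to $0$ otherwise. By (A1) and (3), this map is a contraction of $\mathcal U$. So it has exactly one fixed point $\theta^D$ in $\mathcal U$.

The first inequality in (A1) is strict, so the map also sends a neighborhood of $\mathcal U$ into $\mathcal U$. Hence $\theta^D$ is an isolated fixed point. The set of minimizers is convex, so there is no other. The last claim follows from (3) and (A2). ∎

**Lemma 2.** *We have $\theta^D=\theta^E$ for every acyclic $D\supseteq E$. The point $\hat\theta=\theta^E$ has support $E$, and is the unique global minimizer of (1).*

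*Proof.* By (A4), $\theta^E$ satisfies the optimality conditions for support $D$, which gives the first claim. Its support is $E$ by Lemma 1.

There are finitely many DAGs, so (1) has a global minimizer. Any such minimizer equals $\theta^D\in\mathcal U$, where $D$ is its support. It remains to show that $E\subseteq D$. Suppose not, and make the following two moves for each $e\in E\setminus D$ in turn. Both moves stay in $\mathcal U$.

*Delete the blocks in $B_e$.* If these blocks are scaled by $t\in[0,1]$, then (A1) gives
$$\frac{d\Phi}{dt}=\sum_{b\in B_e}\big(ty_b^2-\langle T_b,\theta_b\rangle+\lambda y_b\big)\ge\sum_{b\in B_e}(ty_b^2-u_by_b).$$
So the deletion raises $\Phi$ by at most $\sum_{b\in B_e}(u_by_b-y_b^2/2)\le U_e^2/2$.

*Set $\theta_e=\alpha_ev_e$.* Along $\theta_e=tv_e$, (A2) gives $d\Phi/dt\le t-\alpha_e$. So this move lowers $\Phi$ by at least $\alpha_e^2/2>U_e^2/2$.

The final point has a smaller score, so it suffices to show that it is acyclic. It contains no reversed pair: $\bar e$ was absent from the start if $e\in D$, and was deleted otherwise. A cycle would consist of an inserted edge $e=(i,j)$ and a path from $j$ to $i$ that avoids $B_e$. Under (a) there is no such path. Under (b) the path would lie in $E$, which is impossible because $G$ is acyclic. ∎

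The global minimum has many local competitors.

**Proposition 1.** *Suppose the caps are sparse, and $\|T_{\bar e}\|>\lambda$ on $\mathcal U$ for every $e\in E$. For each acyclic orientation $D$ of the skeleton of $G$, the point $\theta^D$ has support $D$ and is a strict local minimizer of (1). If the skeleton is connected, then $g_\rho$ has at least $2^{d-1}$ local minimizers for all large $\rho$.*

*Proof.* The fixed point equation shows that the support is $D$. Let $D'$ be $D$ together with all non-adjacent pairs. Since $\theta^{D'}\in\mathcal U$, we have $\theta^{D'}=\theta^D$. A feasible point near $\theta^D$ is nonzero on $D$, so it is supported in $D'$. This proves strict local optimality.

As $\rho\to\infty$, the minimizers of $g_\rho$ over a small closed ball around $\theta^D$ converge to $\theta^D$, so they are eventually interior. Finally, each of the $2^{d-1}$ orientations of a spanning tree extends to an acyclic orientation of the skeleton. ∎

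In Theorem 3, part 1, the extra hypothesis holds whenever the backward coefficients $a_{\bar e}$ of Appendix A have norm at least $2\lambda$.

The next lemma is the property of $h$ described in the introduction. Fix a pair $e=(i,j)$ and a set of pairs $B\not\ni e$. Call a return walk of $e$ *guarded* if it uses a pair of $B$ before any use of $e$. Split $\sigma_e=\sigma_e'+\sigma_e''$ into the contributions of guarded and unguarded walks. A walk can use $e$ only after it has visited $i$. So **an unguarded walk begins with a walk from $j$ to $i$ that avoids $B$**.

**Lemma 3.** $\ \sigma_e'\,y_e^2\le\sum_{b\in B}\sigma_b\,y_b^2$.

*Proof.* Write a guarded walk as $w=w_1\,b\,w_2$, where $b$ is its first pair in $B$. Then $w'=w_2\,e\,w_1$ is a return walk of $b$ of the same length, and $A_eA(w)=A_bA(w')$. Since $w_1$ does not contain $e$, it is the part of $w'$ after the last use of $e$. Thus $w\mapsto(b,w')$ is injective. Summing with weights $c_{|w|}$ gives the claim. ∎

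It follows that the homotopy succeeds as long as no true edge vanishes.

**Lemma 4.** *Let $\rho_k\to\infty$, and let $\theta^{(k)}\in\mathcal U$ satisfy $\operatorname{dist}(0,\partial g_{\rho_k}(\theta^{(k)}))\to0$. If $\liminf_k\|\theta_e^{(k)}\|>0$ for every $e\in E$, then $\theta^{(k)}\to\hat\theta$.*

*Proof.* Pass to a subsequence that converges to some $\bar\theta$, with support $D\supseteq E$. The subgradients of $\Phi$ are bounded on $\mathcal U$. By approximate stationarity and (4), every $\pi_by_b$ is therefore bounded along the sequence.

Suppose $D$ contained a simple cycle. For a pair $b$ on that cycle, $\sigma_by_b$ would stay bounded away from zero, so $\pi_by_b\to\infty$. Hence $D$ is acyclic.

Take $e\in D$, and let $B$ be the complement of $D$. Since $D$ is acyclic, every return walk of $e$ is guarded. Lemma 3 gives
$$\pi_ey_e^2\le\sum_{b\notin D}(\pi_by_b)\,y_b\longrightarrow0,$$
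so $\pi_e\to0$. In the limit, $\bar\theta$ satisfies the optimality conditions of $\Phi$ for support $D$. Lemmas 1 and 2 give $\bar\theta=\theta^D=\hat\theta$. Since $\mathcal U$ is compact, the whole sequence converges. ∎

## 5 Convergence Analysis: From discrete to continuous

### 5.1 A basin that does not depend on the penalty

The idea is visible in the model of Deng et al. (2023a). With edge weight $a>0$, forward coefficient $x$ and backward coefficient $y$, their gradient flow is, up to a change of time,
$$\dot x=a-x-\rho xy^2,\qquad \dot y=a-(1+a^2)y-\rho x^2y.$$
Hence
$$\tfrac{d}{dt}(x-y)=(\rho xy-1)(x-y)+a^2y.$$
So the wedge $\{x\ge y\ge0\}$ is invariant for every $\rho$, and no stationary point has $x=y$. Their global and spurious branches tend to $(a,0)$ and $(0,a/(1+a^2))$, so by continuity they lie on opposite sides of the diagonal. Once a stage ends on the global branch, no later choice of $\rho$ can send the exact flow to the spurious one. Their restriction on the speed of the schedule is thus not needed for this purpose.

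We now construct such a region in general. For $e\in E$, define guarded walks using $B=B_e$. Write $u(w)$ for the product of the caps along $w$, and let $\mathcal W_e$ be the set of unguarded return walks of $e$ with $u(w)>0$.

Under (a), $\mathcal W_e$ is empty. Under (b), every $w\in\mathcal W_e$ has $|w|\ge2$, because $\bar e\in B_e$. It also contains a reversed pair, because $G$ is acyclic. Let $b(w)$ be its first reversed pair. For reversed $b$, set
$$\omega_{eb}=\frac r{2m}\sum_{w\in\mathcal W_e:\ b(w)=b}c_{|w|}\frac{u(w)^2}{u_b^2}.$$
We have $u(w)/u_{b(w)}\le r^{|w|-1}$. Also, the sum of $u(w)$ over walks of length $L$ from a fixed node is at most $r^L$. Under (b), it follows that $\sum_b\omega_{eb}u_b\le\frac1{2m}\sum_{L\ge2}c_Lr^{2L}$. So in both cases
$$\sum_b\omega_{eb}u_b\le m/2.\tag{8}$$

Define
$$x_e=\langle v_e,\theta_e\rangle,\qquad Y_e=\Big(\sum_{b\in B_e}y_b^2\Big)^{1/2},\qquad\Psi_e=x_e-Y_e-\sum_b\omega_{eb}\,y_b.$$
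The function $\Psi_e$ plays the role of $x-y$. For $s\in[0,1]$, let
$$\mathcal S_s=\{\theta:\ y_b\le su_b\text{ for all }b,\quad\Psi_e\ge sm/2\text{ for all }e\in E\}\subseteq\mathcal U.$$
These sets do not depend on $\rho$. Clearly $0\in\mathcal S_0$. By Lemma 1, (A2) and (8), the minimizer of $\Phi$ lies in $\mathcal S_1$.

**Lemma 5.** *Let $\theta\in\mathcal S_s$, and let $\rho\ge0$ and $\eta>0$ satisfy (7). Then $\theta^+\in\mathcal S_{s^+}$, where $s^+=(1-\eta)s+\eta$.*

*Proof.* Put $\bar\eta=1-\eta$. Since $m\le r$, (7) gives $\eta\pi_b\le\bar\eta\,m/r\le\bar\eta$. From (6), (3), (A1) and (A2),
$$y_b^+\le(\bar\eta-\eta\pi_b)y_b+\eta u_b,\qquad x_e^+\ge(\bar\eta-\eta\pi_e)x_e+\eta\alpha_e.\tag{9}$$
In particular $y_b^+\le s^+u_b$. Now fix $e\in E$, and write $\pi_e'=\rho\sigma_e'$ and $\pi_e''=\rho\sigma_e''$. Note that $0\le x_e\le y_e\le sr$.

*Guarded walks.* We claim that
$$Y_e^+\le\bar\eta Y_e-\eta\pi_e'x_e+\eta U_e.\tag{10}$$
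Let $J=\sum_{b\in B_e}\pi_by_b^2$, so that $\pi_e'y_e^2\le J$ by Lemma 3. If $J=0$, then $\pi_e'x_e=0$ and (10) follows from (9). Otherwise $\bar\eta Y_e>0$, and
$$\sum_{b\in B_e}(\bar\eta-\eta\pi_b)^2y_b^2\le\bar\eta^2Y_e^2-2\bar\eta\eta\Big(1-\frac m{2r}\Big)J.$$
By (9), the triangle inequality and concavity of the square root,
$$Y_e^+\le\bar\eta Y_e-\eta\Big(1-\frac m{2r}\Big)\frac J{Y_e}+\eta U_e.$$
Membership in $\mathcal S_s$ gives $Y_e\le y_e-sm/2\le(1-\frac m{2r})y_e$. The subtracted term is therefore at least $\eta J/y_e\ge\eta\pi_e'y_e\ge\eta\pi_e'x_e$. This proves (10).

*Unguarded walks.* Let $b$ be reversed. Then $\bar b\in E$ and $b\in B_{\bar b}$, so $y_{\bar b}\ge y_b+sm/2$. By (4),
$$\pi_b\ge\rho\,(y_b+sm/2)^2\ge2\rho\,s\,m\,y_b.$$
For $w\in\mathcal W_e$ with $b(w)=b$, we have $A(w)\le y_b^2\,u(w)^2/u_b^2$. Unguarded walks outside $\mathcal W_e$ have $A(w)=0$. Using $x_e\le sr$, we get
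$$\pi_e''x_e\le2\rho\,s\,m\sum_b\omega_{eb}\,y_b^2\le\sum_b\omega_{eb}\,\pi_by_b.\tag{11}$$

*Conclusion.* Combining (9) and (10),
$$\Psi_e^+\ge\bar\eta\Psi_e+\eta\Big(\alpha_e-U_e-\sum_b\omega_{eb}u_b\Big)+\eta\Big(\sum_b\omega_{eb}\pi_by_b-\pi_e''x_e\Big).$$
The first bracket is at least $m/2$, by (A2) and (8). The second is non-negative by (11). Hence $\Psi_e^+\ge\bar\eta\Psi_e+\eta m/2\ge s^+m/2$. ∎

**Proof of Theorem 1.** Lemma 2 identifies the global minimizer. By Lemma 5, every iterate lies in some $\mathcal S_s$. The value of $s$ never decreases, and it is at least $\eta_1$ after the first step. From then on, $y_e\ge\eta_1m/2$ for all $e\in E$.

The iterates stay in the convex set $\mathcal U$, where the smooth part of $g_{\rho_k}$ has an $\eta_k^{-1}$-Lipschitz gradient. By the descent lemma, each step lowers $g_{\rho_k}$ by at least $\|\theta^+-\theta\|^2/(2\eta_k)$. So every stage terminates. The optimality condition for its last proximal step gives
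$$\operatorname{dist}(0,\partial g_{\rho_k}(\theta^{(k)}))\le2\|\theta^+-\theta\|/\eta_k\le2\varepsilon_k.$$
Lemma 4 now gives $\theta^{(k)}\to\hat\theta$.

For $\lambda=0$, (6) is Euler's scheme for the gradient flow, and it converges to the flow on bounded time intervals as $\eta\to0$. So a flow started in $\mathcal S_s$ lies in $\mathcal S_{1-(1-s)e^{-t}}$ at time $t$. Its limit points lie in $\mathcal S_1$, and they are stationary by LaSalle's principle. Lemma 4 applies again. ∎

**Remark 2.** Two features of the NOTEARS implementation are also covered.

- *Augmented Lagrangian.* For $\mu_k\ge0$, the penalty $\mu_kh+\rho_kh^2/2$ has gradient $(\mu_k+\rho_kh)\nabla h$. Lemma 5 applies with this multiplier in place of $\rho$, since it concerns a single step. Lemma 4 uses $\rho_k\to\infty$ only to exclude a cyclic limit, and along such a sequence the multiplier diverges.
- *Entrywise $\ell_1$ norm.* We have $\|z\|\le\|z\|_1\le\sqrt q\|z\|$, and entrywise shrinkage satisfies (3) with $\sqrt q\,t$ in the second bound. So Theorems 1 and 2 hold with $\alpha_e+\sqrt q\lambda$ in (A2), and Theorem 3 holds with $\lambda\le\gamma/(4\sqrt q)$.

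### 5.2 Iteration complexity

**Proof of Theorem 2.** By (4), $P\ge u_e^2\ge m^2$ for $e\in E$. Hence $\rho m^2\ge612\,r/\varepsilon$.

After $\lceil1/\eta\rceil$ steps, Lemma 5 gives $s\ge1/2$. From then on, $\pi_b\ge\rho m^2/16$ for every reversed $b$. By (9), the positive part of $y_b-16u_b/(\rho m^2)$ contracts by the factor $1-\eta$ at each step. After $\lceil\eta^{-1}\log(\rho m^2)\rceil$ more steps, and at all later steps,
$$y_b\le\vartheta u_b\ \text{ for all reversed }b,\qquad\text{where }\vartheta=\frac{17}{\rho m^2}.$$

Let $e\in E$. The caps are sparse, so every return walk of $e$ with $u(w)>0$ contains a reversed pair. Therefore $\pi_e\le\rho\vartheta^2P$.

Let $z=\max_{e\in E}\|\theta_e-\hat\theta_e\|\le2r$. Optimality of $\hat\theta$ gives $\hat\theta_e=\mathrm{sh}_{\eta\lambda}((1-\eta)\hat\theta_e+\eta T_e(\hat\theta))$ for $e\in E$. Subtracting this from (6) and using (A1),
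$$z^+\le(1-\eta)z+\eta\kappa(z+\vartheta r)+\eta\rho\vartheta^2Pr\le\big(1-\eta(1-\kappa)\big)z+\eta\,\frac{306\,rP}{\rho m^4}.$$
This recursion has fixed point $\varepsilon/2$. So $z\le\varepsilon$ after another $\lceil\log(4r/\varepsilon)/(\eta(1-\kappa))\rceil$ steps. The blocks outside $E$ have norm at most $\vartheta r\le\varepsilon$. Adding the three phases and using $1/\eta\le2\rho Pr/m$ gives the bound. ∎

## References

- Bello, K., Aragam, B. and Ravikumar, P. (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*.
- Deng, C., Bello, K., Aragam, B. and Ravikumar, P. (2023a). Global optimality in bivariate gradient-based DAG learning. arXiv:2306.17378.
- Deng, C., Bello, K., Aragam, B. and Ravikumar, P. (2023b). Optimizing NOTEARS objectives via topological swaps. arXiv:2305.17277.
- Deng, C., Lee, I. and Aragam, B. (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.
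- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems. *ICML*.
- Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *NeurIPS 21*.
- Hyvärinen, A. and Smith, S. (2013). Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *JMLR* 14.
- Ng, I., Lachapelle, S., Ke, N., Lacoste-Julien, S. and Zhang, K. (2022). On the convergence of continuous constrained optimization for structure learning. *AISTATS*.
- Peters, J., Mooij, J., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.
- Ravikumar, P., Wainwright, M. and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics* 38.
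- Reisach, A., Seiler, C. and Weichwald, S. (2021). Beware of the simulated DAG! arXiv:2102.13647.
- Rey, S., Navarro, M., Segarra, S. and Mateos, G. (2026). Exploiting non-negativity in DAG structure learning. arXiv:2605.19947.
- Shimizu, S., Hoyer, P., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wei, D., Gao, T. and Yu, Y. (2020). DAGs with no fears. arXiv:2010.09133.
- Wu, R., Chen, Z., Xie, H., Lian, D. and Chen, E. (2026). Support selection beyond smooth DAG exactness. arXiv:2608.08103.
- Yu, Y., Chen, J., Gao, T. and Yu, M. (2019). DAG-GNN: DAG structure learning with graph neural networks. *ICML*.
- Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. (2018). DAGs with NO TEARS. arXiv:1803.01422.
- Zheng, X., Dan, C., Aragam, B., Ravikumar, P. and Xing, E. (2020). Learning sparse nonparametric DAGs. arXiv:1909.13189.

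## A From the Model to the Empirical Score: Proof of Theorem 3

Constants in $O(\cdot)$ depend only on $\Delta,K,q$, and not on $C$. Put $\xi=\sqrt{\log(d/\delta)/n}$ and $\tau=\beta^2+\xi$. For part 2, read $\xi=0$, $\mathbb E_n=\mathbb E$ and $Z=X$.

**Step 1: Sizes.** Let $\Gamma_j=F_j(N_{\mathrm{pa}(j)})$ and $V_j=X_j-N_j$. The variable $\Gamma_j$ is centered and $F_j$ is Lipschitz, so $\|\Gamma_j\|_{\psi_2}=O(\beta)$. Fix $1\le M=O(1)$ with $\|\Gamma_j\|_{L^2}\le M\beta$ for all $j$.

Bessel's inequality gives $\gamma\le M\beta$, and the hypothesis of either part gives $C\tau\le\gamma$. By taking $C$ large, we may therefore assume that $\tau\le\beta$ and that $\beta$ is as small as we like. In part 2 the same holds for $d\beta$.

We have $|V_j-\Gamma_j|\le\beta\sum_{i\in\mathrm{pa}(j)}|V_i|$. For $\Delta\beta\le1/2$, induction in topological order gives
$$\|V_j\|_{\psi_2}=O(\beta),\qquad\|V_j-\Gamma_j\|_{\psi_2}=O(\beta^2).$$
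Since $N_j$ is independent of $V_j$, it follows that $\mathbb EX_j=O(\beta^2)$ and $\mathbb EX_j^2=\operatorname{Var}N_j+O(\beta^2)$.

Integration by parts gives $\mathbb E\varphi'(N_j)=\mathbb E[\varphi(N_j)\ell_j'(N_j)]$ for Lipschitz $\varphi$. Take $\varphi=1,\ \ell_j',\ x$ and $\phi_j$, and apply the Cauchy–Schwarz and Bessel inequalities. This gives
$$\mathbb E\ell_j'(N_j)=0,\qquad\mathbb E\ell_j''(N_j)=1,\qquad\operatorname{Var}N_j\ge1,\qquad\|\mathbb E\phi_j'(N_j)\|\le1.$$
Both $\ell_j'(x)$ and $\phi_j(x)$ are $O(1+|x|)$, because they are Lipschitz and centered under the law of $N_j$.

**Step 2: The population field at zero.** Let $i\ne j$. By Taylor's theorem, up to errors of order $\beta^2$ in $L^2$,
$$\ell_j'(X_j)=\ell_j'(N_j)+\ell_j''(N_j)\Gamma_j,\qquad\phi_i(X_i)=\phi_i(N_i)+\phi_i'(N_i)\Gamma_i.$$
The noise $N_j$ is independent of $(\Gamma_j,N_i)$, and $N_i$ is independent of $(\Gamma_i,N_j)$. Multiplying the two expansions gives
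$$\mathbb E[\ell_j'(X_j)\phi_i(X_i)]=a_{ij}+O(\beta^2),\tag{12}$$
where
$$a_{ij}=\mathbb E[\Gamma_j\phi_i(N_i)]+\mathbb E[\Gamma_i\ell_j'(N_j)]\ \mathbb E\phi_i'(N_i).$$
The first term vanishes unless $(i,j)\in E$, and the second vanishes unless $(j,i)\in E$. Thus $a_b=0$ for non-adjacent $b$, and $\|a_b\|\le M\beta$ for all $b$. By the definition of $\gamma$,
$$\|a_e\|-\|a_{\bar e}\|\ge\gamma\qquad(e\in E).\tag{13}$$

**Step 3: The empirical field.** Let $\bar u_b=2M\beta$ on adjacent pairs and $\bar u_b=\beta/d$ on the others. Let $\bar{\mathcal U}$ be the box with these caps. Define
$$Q_j=1+|X_j|+\beta^{-1}\Big(|V_j|+\sum_{l\ne j}\bar u_{lj}(1+|X_l|)\Big).$$
Then $\|Q_j\|_{\psi_2}=O(1)$. So the entries of
$$X_j,\quad X_j^2,\quad Q_iQ_k,\quad\min\{1,\beta Q_j\}Q_iQ_k,\quad\ell_j'(X_j)\phi_i(X_i),\quad\ell_j''(N_j)\phi_i(N_i)\phi_k(N_k)^\top$$
form $O(d^3)$ variables of sub-exponential norm $O(1)$.

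For each such variable $Y$, Bernstein's inequality gives
$$\mathbb P(|\mathbb E_nY-\mathbb EY|>t)\le2e^{-cn\min\{t,t^2\}}$$
with $1/c=O(1)$ (Vershynin, 2018, Corollary 2.8.3). With probability at least $1-\delta$, all these sample means are therefore within $O(\xi)$ of their expectations. We work on this event.

The sample mean of $X_j$ is $O(\tau)$, and its sample variance is $\operatorname{Var}N_j+O(\tau)$. Hence $|Z_j-X_j|=O(\tau)(1+|X_j|)$ at every sample point. By (12),
$$T_{ij}(0)=\mathbb E_n[\ell_j'(Z_j)\phi_i(Z_i)]=a_{ij}+O(\tau).$$

For $\theta\in\bar{\mathcal U}$, let $\tilde N_j=Z_j-\sum_{l\ne j}\langle\theta_{lj},\phi_l(Z_l)\rangle$. At every sample point, both $|Z_j-N_j|$ and $|\tilde N_j-N_j|$ are $O(\beta Q_j)$. The Hessian of $f$ couples only pairs $(i,j)$ and $(k,j)$ with the same endpoint, through the block
$$\mathbb E_n\big[\ell_j''(\tilde N_j)\,\phi_i(Z_i)\phi_k(Z_k)^\top\big].$$
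We simplify this block in three steps:

- Replacing $\tilde N_j$ by $N_j$ changes it by $O(\mathbb E_n[\min\{1,\beta Q_j\}Q_iQ_k])=O(\beta)$.
- Replacing $Z_i,Z_k$ by $N_i,N_k$ changes it by $O(\beta\,\mathbb E_n[Q_iQ_k])=O(\beta)$.
- Replacing $\mathbb E_n$ by $\mathbb E$ changes it by $O(\xi)=O(\beta)$.

By independence, the result is $I$ if $i=k$ and $0$ otherwise. So for $\theta,\theta'\in\bar{\mathcal U}$,
$$\|T_{ij}(\theta)-T_{ij}(\theta')\|=O(\beta)\sum_k\|\theta_{kj}-\theta'_{kj}\|.\tag{14}$$
Taking $\theta'=0$, we find $C_0=O(1)$ such that
$$\|T_b(\theta)-a_b\|<\zeta:=C_0\tau\qquad\text{for all }b\text{ and all }\theta\in\bar{\mathcal U}.\tag{15}$$

**Step 4: Dominance.** Set
$$u_b=(\|a_b\|+\zeta-\lambda)_+,\qquad v_e=\frac{a_e}{\|a_e\|},\qquad\alpha_e=\|a_e\|-\zeta-\lambda.$$
Set $m=\gamma/2$, $r=(2M\Delta+1)\beta$ and $\kappa=1/2$. Let $B_e$ consist of $\bar e$ and all non-adjacent pairs. Take $C$ large.

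*In part 1,* we have $\zeta\le\lambda\le\gamma/4$. So $u_b\le\|a_b\|$, the caps are sparse, and $\mathcal U\subseteq\bar{\mathcal U}$. By (13), $\alpha_e-U_e\ge\gamma-\zeta-\lambda\ge m$. By (14), the Lipschitz constant of $T$ on $\mathcal U$ is $O(\beta)\le\kappa$.

*In part 2,* we have $\zeta=C_0\beta^2\le\beta/d$, so again $\mathcal U\subseteq\bar{\mathcal U}$. Here $U_e\le u_{\bar e}+d\zeta$, so $\alpha_e-U_e\ge\gamma-(d+2)\zeta\ge m$. The Lipschitz constant of $T$ is $O(d\beta)\le\kappa$.

In both parts, (15) supplies the remaining inequalities of (A1) and (A2). We may assume $r^2\le1/2$, so the series for $h$ converges near $\mathcal U$ and $P\le2r^2$. Since $m\ge C\beta^2/2$,
$$\sum_{L\ge2}c_Lr^{2L}\le2r^4=O(\beta^4)\le m^2,$$
which is (A3)(b).

In part 1, (A4) holds because the caps are sparse. In part 2, the residual of node $j$ at $\theta^*$ is $N_j$, which is independent of every non-descendant $X_k$. Hence $\nabla_{kj}f(\theta^*)=0$ for all such $k$. This shows that $\theta^E=\theta^*$ and that (A4) holds.

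Finally, apply Theorem 2 in part 1 with $\varepsilon=\gamma/6=m/3$. The number of steps is $O((r/m)^6\log(2r/m))$. By Lemma 1, $\|\hat\theta_e\|\ge\gamma/2$ for $e\in E$. So the iterate has $y_e\ge\gamma/3$ on $E$, and $y_b\le\gamma/6$ elsewhere. ∎

## B Proof of Corollary 1

Let $t=1/(1+\nu)$ and $a_{ij}=\mathbb E[X_j\phi_i(X_i)]$. The field is
$$T_{ij}(\theta)=t\Big(a_{ij}-\sum_{k\ne i,j}H_{ik}\theta_{kj}\Big).$$
Take
$$u_b=t(R_b+\gamma_0/4-\lambda_0)_+,\qquad v_e=a_e/R_e,\qquad\alpha_e=t(R_e-\gamma_0/4-\lambda_0).$$
Take $m=t\gamma_0/2$ and $r=\kappa=t\Delta\bar R$. Let $B_e$ consist of $\bar e$ and all non-adjacent pairs.

The caps are sparse and at most $t\bar R$. The condition on $\nu$ gives $r^2\le t\gamma_0/5\le1/5$, so $\kappa<1$ and the series for $h$ converges near $\mathcal U$. On $\mathcal U$, the sum over $k$ has norm at most $t\Delta\bar R^2<\gamma_0/4$, and $T$ is $\kappa$-Lipschitz. This gives (A1) and the field bound in (A2). The hypothesis on $R_e$ gives $\alpha_e-u_{\bar e}\ge m$, which completes (A2). Finally,
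$$\sum_{L\ge2}c_Lr^{2L}\le\frac{r^4}{1-r^2}\le\frac{(t\gamma_0)^2}{20}\le m^2,$$
which is (A3)(b). Condition (A4) holds because the caps are sparse. ∎
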